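# Counter Braids: Message Passing Beats the Donoho–Tanner Threshold at Every Sparsity

Claude

*Autonomous unpublished manuscript*

***Abstract*—** One layer of Counter Braids stores exact sums of entries of a vector in $\mathbb R_+^n$ and recovers the vector by min–max message passing. We study the least number $\beta_*(\epsilon)$ of counters per flow that this decoder needs, optimized over all graphs. The support is random with fixed density $\epsilon$, the positive entries are arbitrary, and $n\to\infty$. Lu, Montanari and Prabhakar proved that $\beta_*(\epsilon)\le\sqrt\epsilon$, and that $\beta_*(\epsilon)\le \epsilon\log(1/\epsilon)/(\log 2)^2$ for $\epsilon<1/2$.

We give one explicit upper bound that improves both results throughout their ranges. For every $\epsilon\in(0,1)$, it also lies strictly below the Donoho–Tanner weak threshold for non-negative $L_1$ minimization with Gaussian matrices. In the dense regime the bound is optimal to second order: as $\delta\to0$,
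$$\beta_*(1-\delta)=1-\delta/2-\delta^2/4+O(\delta^3).$$

## I. Introduction

A router that measures every flow on a fast link has little fast memory in which to do so. Counter Braids [2] saves memory by sharing counters. Each packet increments a few counters determined by its flow, and the flow sizes are reconstructed afterwards. Within one layer, the task is to recover a non-negative vector from its image under a sparse $0/1$ matrix.

The decoder of [2] alternately computes upper and lower bounds on the flows. Its efficiency is measured by the *d-rate*, the number of counters per flow. Writing $\beta_*(\epsilon)$ for the best d-rate when a fraction $\epsilon$ of the flows is non-zero, Lu, Montanari and Prabhakar [1] proved
$$\beta_*(\epsilon)\le\frac{\epsilon\log(1/\epsilon)}{(\log2)^2}\quad(\epsilon<1/2),\qquad\qquad \beta_*(\epsilon)\le\sqrt\epsilon. \tag{1}$$
We keep their decoder and improve both bounds by changing the graph.

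### A. Comparison with Earlier Work

The benchmark in [1] is the weak threshold of Donoho and Tanner [3] for non-negative $L_1$ minimization with Gaussian matrices. With $\phi$ and $\Phi$ the standard normal density and distribution function, it equals [4], [5]
$$\beta_{\rm DT}(\epsilon)=\min_{z\ge0}\Big\{\epsilon(1+z^2)+(1-\epsilon)\big[(1+z^2)\Phi(-z)-z\phi(z)\big]\Big\}. \tag{2}$$

The closest later work is by Rosnes and Graell i Amat [6]. They applied spatial coupling to Counter Braids and reported improved thresholds in a comparison with [1] and [3]. Their coupled thresholds are computed numerically for particular ensembles. We are not aware of an earlier proof that this decoder beats (2) at every sparsity. Chandar, Shah and Wornell [7] proved worst-case guarantees for a close variant of the decoder on expanders, and Lemma 2 below is a version of their argument.

Coupling also helps other decoders, including verification decoding [8] and approximate message passing with a known prior [9]. Those results make assumptions on the non-zero values. We make none.

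**Remark.** Our construction borrows two ideas. The use of capacity-achieving erasure codes [11] comes from [1]. Decoding a chain of blocks in order, with measurements that meet different numbers of undecoded blocks, comes from spatial coupling and appears in this form in group testing [10]. What we add is a way to make upper and lower bounds equally reliable before the erasure code is used, and an exact allocation of the counters that do this.

### B. Main Results

Each flow is non-zero independently with probability $\epsilon\in(0,1)$. The positive values are arbitrary, and counters are noiseless and do not overflow.

Following [1], the pair $(\beta,\epsilon)$ is *MP-achievable* if there are graphs with $n\to\infty$ flows and d-rate tending to $\beta$ on which the expected fraction of wrong estimates tends to zero. Any number of iterations is allowed. The graphs may be random but are independent of the signal. The infimum of such $\beta$ is $\beta_*(\epsilon)$.

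Logarithms are natural. Define
$$\bar\beta(\epsilon)=\epsilon+\frac{1-\epsilon}{1+N(\epsilon)},\qquad N(\epsilon)=\frac{1}{\log(1/\epsilon)}\,\log\prod_{j\ge1}\frac1{1-(1-\epsilon)^j}. \tag{3}$$
The product is Euler's generating function for integer partitions.

**Theorem 1.** *For every $\epsilon\in(0,1)$,*
$$\beta_*(\epsilon)\le\bar\beta(\epsilon)<\frac{\epsilon\log(1/\epsilon)}{1-\epsilon}<\min\big\{\sqrt\epsilon,\ \beta_{\rm DT}(\epsilon)\big\}. \tag{4}$$
*Moreover, $\bar\beta(\epsilon)\le(6/\pi^2)\,\epsilon\log(1/\epsilon)+\epsilon$.*

For $\epsilon<1/2$ we have $1/(1-\epsilon)<2<1/(\log2)^2$. Thus (4) strictly improves each bound in (1) at every $\epsilon\in(0,1)$ where that bound applies.

In the dense regime, no choice of graph does appreciably better.

**Theorem 2.** *For every $\epsilon\in(0,1)$,*
$$\frac{2\epsilon}{1+\epsilon}\le\beta_*(\epsilon)\le\frac{2\epsilon}{1+\epsilon}+\frac{(1-\epsilon)^3}{2(1+\epsilon)^2}. \tag{5}$$
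*In particular, $\beta_*(1-\delta)=1-\delta/2-\delta^2/4+O(\delta^3)$ as $\delta\to0$.*

The coefficient of $-\delta^2$ is $1/8$ for $\sqrt\epsilon$ and $1/(2\pi)$ for $\beta_{\rm DT}$. Theorem 2 shows that its optimal value is $1/4$. The lower bound in (5) follows from classical results on polytopes. The new point is that message passing comes within $O(\delta^3)$ of it.

Table I gives rounded values for illustration. No proof depends on them.

| $\epsilon$ | Lower bound in (5) | $\bar\beta$ | $\beta_{\rm DT}$ | Best bound in (1) |
|---|---|---|---|---|
| 0.01 | 0.020 | 0.038 | 0.052 | 0.096 |
| 0.10 | 0.182 | 0.231 | 0.265 | 0.316 |
| 0.25 | 0.400 | 0.437 | 0.469 | 0.500 |
| 0.50 | 0.667 | 0.679 | 0.696 | 0.707 |
| 0.75 | 0.857 | 0.859 | 0.864 | 0.866 |

*Table I. Counters, or measurements, per flow.*

## II. Proof Overview

We first reduce the decoder to a recursion on sets. We then state the three components of the proof: a construction, a converse, and estimates for $\bar\beta$.

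### A. The Message Passing Decoder

Let $\partial i$ and $\partial a$ denote the neighbors of flow $i$ and counter $a$. The counter values are $c_a=\sum_{i\in\partial a}f_i$. Starting from $\nu_{ia}(0)=0$, the decoder computes
$$\mu_{ai}(t)=\max\Big\{c_a-\sum_{j\in\partial a\setminus i}\nu_{ja}(t-1),\ 0\Big\},$$
$$\nu_{ia}(t)=\begin{cases}\min_{b\in\partial i\setminus a}\mu_{bi}(t),&t\text{ odd},\\ \max_{b\in\partial i\setminus a}\mu_{bi}(t),&t\text{ even}.\end{cases}$$
The estimate $\hat f_i(t)$ is the same minimum or maximum, taken over all of $\partial i$. An empty minimum is $+\infty$ and an empty maximum is $0$.

By induction, the messages at odd times are non-increasing upper bounds on the flows. Those at even times are non-decreasing, non-negative lower bounds [2].

### B. Notation and Error Sets

Throughout,
$$\delta=1-\epsilon,\qquad w_j=-\log(1-\delta^j),\qquad L=w_1=\log(1/\epsilon),\qquad \Lambda=\sum_{j\ge1}w_j,$$
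so that $N=\Lambda/L$. We write "w.h.p." for "with probability tending to one". For a set $W$ of flows, let
$$\mathcal B(W)=\{i:\text{ every }a\in\partial i\text{ contains a flow of }W\setminus\{i\}\}.$$
A subscript on $\mathcal B$ specifies the graph. With $S$ the support of $f$, put
$$W_0=S,\qquad W_t=\begin{cases}\mathcal B(W_{t-1}),&t\text{ odd},\\ S\cap\mathcal B(W_{t-1}),&t\text{ even}.\end{cases} \tag{6}$$

The next lemma is a form of the peeling descriptions in [1], [6].

**Lemma 1.** *On any graph and for any $t\ge1$, $\hat f_i(t)\ne f_i$ if and only if $i\in W_t$.*

**Proof.** If $i\in W_t$, every counter of $i$ contains another flow in $W_{t-1}$, and $f_i>0$ when $t$ is even. By induction on $t$, all messages into and out of $i$ at time $t$ are strict bounds. Hence $\hat f_i(t)\ne f_i$.

For the converse, zero flows have exact messages and estimates at all even times. In the remaining cases, let $t\ge1$ be the first time of its parity at which $i\notin W_t$. Call $a\in\partial i$ a *witness* if it contains no flow of $W_{t-1}\setminus\{i\}$. We show by induction on $t$ that $\mu_{ai}(t)=f_i$ for every witness $a$. Monotonicity of the messages then finishes the proof.

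Take $j\in\partial a\setminus i$, and let $s\le t-1$ be the first time of the parity of $t-1$ at which $j\notin W_s$. If $s=0$, then $\nu_{ja}(t-1)=f_j=0$. Otherwise $j$ has a witness $b$ at time $s$. If $b=a$, then $i\notin W_{s-1}$, contrary to the choice of $t$. So $b\ne a$, and the induction hypothesis and monotonicity give $\nu_{ja}(t-1)=f_j$. All inputs to $\mu_{ai}(t)$ are therefore exact. ∎

The errors thus depend only on the support. By (6), they can only decrease when the support shrinks or counters are added.

### C. Proof of Main Results

**Theorem 3.** *Fix $\epsilon\in(0,1)$ and $\beta>\bar\beta(\epsilon)$. For all large $n$ there is a graph with $n$ flows, at most $\beta n$ counters and bounded degrees, on which w.h.p. the decoder recovers every flow in $O(\log n)$ iterations. The implied constants depend on $\epsilon$ and $\beta$.*

**Theorem 4.** *If $(\beta,\epsilon)$ is MP-achievable, then $\beta\ge2\epsilon/(1+\epsilon)$.*

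**Theorem 5.** *For every $\epsilon\in(0,1)$:*

(i) $\bar\beta\le\epsilon+(6/\pi^2)\epsilon L$ *and* $\bar\beta<\epsilon L/\delta<\sqrt\epsilon$;

(ii) $\bar\beta\le 2\epsilon/(1+\epsilon)+\delta^3/\big(2(1+\epsilon)^2\big)$;

(iii) $\epsilon L/\delta<\beta_{\rm DT}(\epsilon)$.

Theorem 3 gives $\beta_*\le\bar\beta$. Theorem 1 then follows from parts (i) and (iii) of Theorem 5. Theorem 2 follows from part (ii) and Theorem 4.

**Remark.** Theorems 1 and 2 also hold for a uniformly random support of size $\lfloor\epsilon n\rfloor$, or equivalently for a fixed vector and randomly relabeled flows. For any small $\gamma>0$, such a support can be coupled to lie w.h.p. between Bernoulli supports of densities $\epsilon-\gamma$ and $\epsilon+\gamma$. The errors are monotone in the support, and our bounds are continuous in $\epsilon$.

Sections III, IV and V prove Theorems 3, 4 and 5, respectively.

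## III. Graph Construction

The decoder starts with exact lower bounds on a fraction $\delta$ of the flows and with no exact upper bounds. If a fraction $\delta$ of the upper bounds were also exact, an erasure code with about $\epsilon$ counters per flow would finish the decoding.

We supply these upper bounds with *clearing counters*, whose flows are decoded in a fixed order. If $j$ flows come after flow $i$ in such a counter, they all vanish with probability $\delta^j$, and $i$ then receives an exact upper bound. This position therefore multiplies the failure probability of $i$ by $e^{-w_j}$.

Each flow needs total weight $w_1$ and each counter offers $\Lambda$, so one counter serves $N$ flows. It also recovers its own last flow. Altogether $1+N$ flows use $1+\epsilon N$ counters, which is the ratio in (3). We now make this precise.

### A. Erasure Codes with Two-Sided Information

**Lemma 2.** *For every $\gamma>0$ there is $\eta\in(0,1)$ with the following property. For all large $M$, some bounded-degree graph $\mathcal E$ with $M$ flows and at most $\gamma M$ counters satisfies*
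$$|\mathcal B_{\mathcal E}(W)|\le|W|/2\qquad\text{whenever }|W|\le\eta M.$$

**Proof.** We use the standard existence theorem for expanders [12, Ch. 8], [13]. For suitable $d$ and $\eta$, there are graphs with flow degree $d$, bounded counter degrees and at most $\gamma M$ counters, in which every set $X$ of at most $2\eta M$ flows has at least $0.9d|X|$ neighbors. At least $0.8d|X|$ counters then meet $X$ exactly once. So at most $0.2d|X|$ edges from $X$ end at counters that meet $X$ more than once.

The claim is clear for $W=\emptyset$. If it fails for another $W$, choose $W'\subseteq\mathcal B_{\mathcal E}(W)$ of size $\lceil|W|/2\rceil$ and put $X=W\cup W'$. Every edge from $W'$ ends at a counter that meets $X$ at least twice. Hence $|W'|\le0.2|X|\le0.4|W|$, a contradiction. ∎

**Lemma 3.** *Fix $p\in(0,1)$ and $\gamma>0$. For all large $M$ there is a random bounded-degree graph $\mathcal C$, with $M$ flows and at most $(p+\gamma)M$ counters, that has the following property. For fixed sets $A^-,A^+$ of at most $pM$ flows each, define*
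$$V_0=A^-,\qquad V_t=\begin{cases}A^+\cap\mathcal B_{\mathcal C}(V_{t-1}),&t\text{ odd},\\ A^-\cap\mathcal B_{\mathcal C}(V_{t-1}),&t\text{ even}.\end{cases}$$
*Then w.h.p., uniformly in $A^\pm$, we have $V_t=\emptyset$ for all $t\ge T:=2\lceil\log_2M\rceil$.*

**Proof.** Capacity-achieving erasure ensembles [11], [12, Ch. 3] provide edge-perspective degree distributions $(\lambda,\rho)$ with bounded degrees, flow degrees at least two and d-rate at most $p+\gamma/3$, for which the sequence
$$x_0=p,\qquad x_{k+1}=p\,\lambda(1-\rho(1-x_k))$$
tends to zero. Draw a graph from the corresponding configuration model, assigning degrees to flows in uniformly random order and merging parallel edges. We first run the recursion on this graph.

Fix $t$. The first $t$ generations of flows around a uniformly chosen flow converge in law to the usual tree ensemble [12]. Mark each flow with its pair of memberships in $A^-$ and $A^+$. The marks are sampled without replacement. Up to total variation $o(1)$, uniformly in $A^\pm$, they are therefore independent across flows and independent of the tree.

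Call a flow of generation $k$ *bad* if both of the following hold:

1. It lies in $A^+$ when $t-k$ is odd, and in $A^-$ when $t-k$ is even.
2. If $k<t$, each of its child counters has a bad child.

By induction from the leaves, a flow of generation $k$ that lies in $V_{t-k}$ is bad. Each flow is tested against only one of the two sets, so their overlap is irrelevant. A flow of generation $k\ge1$ is bad with probability at most $x_{t-k}$. Considering one counter of the root, we obtain
$$\mathbb E|V_t|/M\le1-\rho(1-x_{t-1})+o(1).$$

Form $\mathcal C$ by adding the graph of Lemma 2 with parameter $\gamma/3$. This can only shrink the sets $V_t$. Once $|V_t|\le\eta M$, each further step at least halves it. By Markov's inequality, the failure probability is at most
$$\eta^{-1}\big(1-\rho(1-x_{t-1})\big)+o(1)$$
for every fixed $t$. Letting $t\to\infty$ proves the lemma. ∎

### B. Allocation of the Weights

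Each clearing counter offers one position of each weight $w_j$, while a flow must take a whole number of positions. The next lemma shows that this restriction costs nothing.

**Lemma 4.** *There are non-negative integer random variables $D_1,D_2,\ldots$, each bounded, such that $\mathbb ED_j=1/N$ for every $j$ and*
$$p_J:=\mathbb E\prod_{j=1}^J(1-\delta^j)^{D_j}\ \downarrow\ \epsilon\qquad\text{as }J\to\infty.$$

**Proof.** Since $w_j=\sum_{k\ge1}\delta^{jk}/k$, the Cauchy–Schwarz inequality gives $w_{j+1}^2\le w_jw_{j+2}$. The ratios $w_{j+1}/w_j$ are thus non-decreasing, and
$$\sum_{i\ge j}\frac{w_i}{w_j}\ \ge\ \sum_{i\ge1}\frac{w_i}{w_1}=N. \tag{7}$$

We construct the variables in order, keeping the remainder $R_j=w_1-\sum_{i\le j}D_iw_i$ non-negative. Let $D_1$ be Bernoulli with mean $1/N<1$. Suppose that $j\ge2$ and that $D_1,\ldots,D_{j-1}$ have been defined. By (7),
$$\mathbb ER_{j-1}=\frac1N\sum_{i\ge j}w_i\ge w_j.$$
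Also, $R_{j-1}=0$ whenever $D_1=1$. The variable $Y=\lfloor R_{j-1}/w_j\rfloor$ therefore satisfies
$$\mathbb EY\ge\frac{\mathbb ER_{j-1}}{w_j}-\mathbb P(R_{j-1}>0)\ge1-\Big(1-\frac1N\Big)=\frac1N.$$

Using an independent coin, set $D_j=Y$ with probability $1/(N\,\mathbb EY)$ and $D_j=0$ otherwise. Then $\mathbb ED_j=1/N$, $D_j\le w_1/w_j$ and $R_j\ge0$.

The remainders decrease, lie in $[0,w_1]$, and have means tending to zero. Hence $p_J=\epsilon\,\mathbb Ee^{R_J}\downarrow\epsilon$. ∎

### C. Proof of Theorem 3

Fix integers $J,K$ and a number $\gamma>0$ such that $p:=p_J+\gamma<1$. Let $M\to\infty$.

*The graph.* It is built in four steps.

1. Take $K$ *stages* $\mathcal F_1,\ldots,\mathcal F_K$ of $M$ flows each. Give each stage an independent copy $\mathcal C_s$ of the graph in Lemma 3.
2. In each stage, assign vectors $(d_1,\ldots,d_J)$ to the flows in the proportions given by the law of $(D_1,\ldots,D_J)$, up to rounding. A flow receives $d_j$ sockets of *rank* $j$. Let $C=M/N+O(1)$ be the largest number of sockets of one rank in one stage.
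3. For each $r=1,\ldots,K+J-1$, create a *group* of $C$ clearing counters. Give each clearing counter one new flow, its *pivot*, which belongs to no other counter.
4. For each $s$ and $j$, join the rank-$j$ sockets of stage $s$ to the counters of group $s+j-1$ by an independent, uniformly random injection.

A counter in group $r$ contains its pivot and at most one flow from each of the stages $r-J+1,\ldots,r$. In particular, all degrees are bounded.

For $i\in\mathcal F_s$ and a clearing counter $a\in\partial i$, the flows *after* $i$ in $a$ are the pivot and the flows of stages beyond $s$. If the socket has rank $j$, there are at most $j$ of them. Call $i$ *cleared* if, in at least one of its clearing counters, all flows after it are zero. Let $A_s^+$ be the set of uncleared flows of $\mathcal F_s$, and let $A_s^-=S\cap\mathcal F_s$.

*Sizes of these sets.* Fix $i\in\mathcal F_s$. A given flow of a later stage belongs to two clearing counters of $i$ with probability $O(M^{-2})$. So the sets of flows after $i$ in its different counters are disjoint with probability $1-O(1/M)$. W.h.p. this holds for all but $o(M)$ flows $i$.

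Condition on such a wiring. A flow with disjoint sets is uncleared with probability at most $\prod_j(1-\delta^j)^{d_j}$. Thus $\mathbb E|A_s^+|\le(p_J+o(1))M$. Because degrees are bounded, each indicator of being uncleared is independent of all but $O(1)$ of the others. The variance of $|A_s^+|$ is therefore $O(M)$. Since $p>p_J\ge\epsilon$, Chebyshev's inequality gives $|A_s^\pm|\le pM$ for all $s$, w.h.p.

The sets $A_s^\pm$ are independent of $\mathcal C_s$. Hence w.h.p. the conclusion of Lemma 3 holds in all $K$ stages. Assume that it does.

*Decoding.* We show by induction on $s$ that $W_t\cap\mathcal F_s=\emptyset$ for $t\ge sT$. Put $t_0=(s-1)T$, which is even, and suppose that earlier stages have no errors from time $t_0$ on.

At even times, $W_t\cap\mathcal F_s\subseteq A_s^-$. At an odd time $t>t_0$, a cleared flow has a counter whose other flows are zero or belong to earlier stages. None of these lies in $W_{t-1}$, so $W_t\cap\mathcal F_s\subseteq A_s^+$. Finally, the counters of $\mathcal C_s$ contain only flows of $\mathcal F_s$, so
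$$W_t\cap\mathcal F_s\subseteq\mathcal B_{\mathcal C_s}(W_{t-1}\cap\mathcal F_s).$$

These three inclusions give $W_{t_0+t}\cap\mathcal F_s\subseteq V_t$, where $V_t$ is the recursion of Lemma 3 for stage $s$. This completes the induction.

From time $KT$ on, only pivots can be wrong. Each clearing counter contains just one pivot, so $W_t=\emptyset$ for $t>KT$.

*The d-rate.* There are $KM+(K+J-1)C$ flows and at most $K(p+\gamma)M+(K+J-1)C$ counters. The limiting d-rate is at most
$$\frac{K(p_J+2\gamma)+(K+J-1)/N}{K+(K+J-1)/N}.$$
Choose $J$ large, $\gamma$ small, and then $K$ large. The ratio becomes arbitrarily close to $(1+\epsilon N)/(1+N)=\bar\beta(\epsilon)$.

For a prescribed $n$, take the largest admissible $M$ and give each of the $O(1)$ remaining flows a private counter. By averaging, some deterministic choice of the graphs succeeds w.h.p. ∎

**Remark.** The ensembles in [1] have flow degrees at least two. To meet this convention, partition the flows into sets of large constant size and add one counter for each set. This costs arbitrarily little and cannot create errors.

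## IV. Lower Bound

We prove Theorem 4 by combining the link between recovery and faces of polytopes [3] with two classical facts. The first is McMullen's Upper Bound Theorem [14]: a $d$-dimensional polytope with $n'$ vertices has at most as many faces of each dimension as the cyclic polytope
$$\mathrm{conv}\{(u,u^2,\ldots,u^d):u=1,\ldots,n'\}.$$
The second is the evenness condition of Gale and Shephard [15], [16]. We rederive the direction that we need.

*Reduction to exact recovery.* Let $(\beta,\epsilon)$ be MP-achievable and fix $\gamma>0$. By Markov's inequality, w.h.p. the decoder reaches an error set of size at most $\eta n$, with $\eta$ as in Lemma 2. After we add the graph of that lemma, w.h.p. $W_t=\emptyset$ for all large $t$. Call a support *good* if this happens.

Fix deterministic augmented graphs for which $\mathbb P(S\text{ is good})\to1$. They have $m\le(\beta+\gamma+o(1))n$ counters, and their matrices $H$ have no zero column.

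The decoder sees only the counter values, so its bounds apply to every non-negative solution $g$ of $Hg=Hf$. If $f$ has good support, it is therefore the only such solution.

*Good supports are faces.* Rescale the columns of $H$ to vectors $v_i$ with coordinate sum one. Their convex hull $Q$ has dimension $d\le m-1$ and has $n'\le n$ vertices.

Let $S$ be good, with $1\le|S|<n$. The point $|S|^{-1}\sum_{i\in S}v_i$ has only one representation as a convex combination of $v_1,\ldots,v_n$. It lies in the relative interior of some face, and so is a strictly positive convex combination of all the $v_i$ in that face. These must be exactly the $v_i$ with $i\in S$. Uniqueness also forces them to be affinely independent.

Distinct good supports of size $k$, with $1\le k<n$, thus give distinct proper faces of dimension $k-1$.

*Counting faces.* The cyclic polytope is simplicial. Each of its proper $(k-1)$-dimensional faces gives a set $X\subseteq\{1,\ldots,n'\}$ of size $k$, together with a non-zero polynomial of degree at most $d$ that vanishes on $X$ and is positive on $\{1,\ldots,n'\}\setminus X$.

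Split $X$ into maximal runs of consecutive integers, and let $\mathrm{odd}(X)$ count the runs of odd length. Between two points where it is positive, a polynomial has an even number of roots, counted with multiplicity. Each odd run that contains neither $1$ nor $n'$ therefore forces an extra root. Hence
$$|X|+\mathrm{odd}(X)\le d+2\le m+1.$$

The probability of a support depends only on its size. The Upper Bound Theorem now gives
$$\mathbb P(S\text{ is good})\le\epsilon^n+\mathbb P\big(|S|+\mathrm{odd}(S)\le m+1\big). \tag{8}$$

A run of length $\ell$ occupies a given interior position with probability $\delta^2\epsilon^\ell$. Summing over odd $\ell$,
$$\mathbb E\big[|S|+\mathrm{odd}(S)\big]=n\Big(\epsilon+\frac{\delta^2\epsilon}{1-\epsilon^2}\Big)+O(1)=\frac{2\epsilon n}{1+\epsilon}+O(1).$$
Changing the status of one flow changes $|S|+\mathrm{odd}(S)$ by at most two. Its variance is thus $O(n)$ by the Efron–Stein inequality.

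If $\beta+\gamma<2\epsilon/(1+\epsilon)$, the right side of (8) tends to zero, a contradiction. Letting $\gamma\to0$ proves Theorem 4. ∎

## V. Evaluation of the Rate

By (3), $\bar\beta=\epsilon+\delta L/(L+\Lambda)$.

### A. Proof of Theorem 5(i)

Since $1-\delta^k\le k\epsilon$,
$$\Lambda=\sum_{k\ge1}\frac{\delta^k}{k(1-\delta^k)}\ge\frac1\epsilon\sum_{k\ge1}\frac{\delta^k}{k^2}.$$
Combining this with $\epsilon L=\delta-\sum_{k\ge2}\delta^k/(k(k-1))$ gives
$$\bar\beta\le\epsilon+\frac{\epsilon L}{G},\qquad G=2-\sum_{k\ge2}\frac{\delta^{k-1}}{k^2(k-1)}. \tag{9}$$
As $\sum_{k\ge2}1/(k^2(k-1))=2-\pi^2/6$, we have $G\ge\pi^2/6$. This proves the first inequality.

Because $2-\pi^2/6-1/4<1/9$, we also have $G\ge2-\delta/4-\delta^2/9$. Expand
$$\Big(2-\frac\delta4-\frac{\delta^2}9\Big)(L-\delta)-\delta L$$
in powers of $\delta$. The terms of order at most two vanish, and the coefficient of $\delta^3$ is $1/24$. For $k\ge4$, the coefficient of $\delta^k$ is
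$$\frac2k-\frac5{4(k-1)}-\frac1{9(k-2)}\ge\frac1k\Big(2-\frac53-\frac29\Big)>0.$$
Thus $G(L-\delta)>\delta L$, and (9) gives $\bar\beta<\epsilon L/\delta$.

Finally, with $x=L/2$, we have $\epsilon L/\delta=\sqrt\epsilon\,x/\sinh x<\sqrt\epsilon$. ∎

### B. Proof of Theorem 5(ii)

From $w_j\ge\delta^j$ we get $\Lambda\ge L+\delta^2/\epsilon$. Therefore
$$\bar\beta-\frac{2\epsilon}{1+\epsilon}\le\delta\Big(\frac{\epsilon L}{2\epsilon L+\delta^2}-\frac\epsilon{1+\epsilon}\Big)=\frac{\delta^2\,\epsilon(L-\delta)}{(2\epsilon L+\delta^2)(1+\epsilon)}.$$
The series $L=\sum_{k\ge1}\delta^k/k$ gives $\epsilon(L-\delta)\le\delta^2/2$ and $2\epsilon L+\delta^2\ge\delta(1+\epsilon)$. Substituting these bounds proves the claim. ∎

### C. Proof of Theorem 5(iii)

For $q\in(0,1/2)$, define $z(q)>0$ by $\Phi(-z(q))=q$, and put
$$I(q)=\frac{\phi(z(q))}{z(q)}-q.$$
Then $I(0^+)=0$ and $I'(q)=1/z(q)^2$.

The function minimized in (2) is strictly convex and has negative derivative at zero. Setting its derivative to zero gives
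$$\beta_{\rm DT}=\epsilon+\delta q_*,\qquad\text{where } I(q_*)=\epsilon/\delta.$$

Write $\epsilon L/\delta=\epsilon+\delta q(\epsilon)$, so that $q(\epsilon)=\epsilon(L-\delta)/\delta^2$. Let $x=L/2$ and $F(x)=x\coth x-1$. Direct calculation gives
$$\delta^2q'(\epsilon)=2F(x),\qquad 1-2q(\epsilon)=F'(x)\in(0,1). \tag{10}$$

Since $I$ is increasing, we must show that $I(q(\epsilon))<\epsilon/\delta$. Both sides vanish as $\epsilon\to0$. Comparing derivatives and using (10), it suffices to prove
$$z(q(\epsilon))^2>2F(x). \tag{11}$$

The square $[-z,z]^2$ has no more standard Gaussian measure than the centered disc of equal area. This is Pólya's inequality [17],
$$(1-2\Phi(-z))^2\le1-e^{-2z^2/\pi}.$$
Together with (10), it yields
$$z(q(\epsilon))^2\ge-\frac\pi2\log\big(1-F'(x)^2\big). \tag{12}$$

Next, $F'=\coth x-x/\sinh^2x$ and $F''=2F/\sinh^2x$. Hence
$$\sinh^4x\,\Big(\frac32F''-(1-F'^2)\Big)=x^2+x\sinh x\cosh x-2\sinh^2x=\sum_{k\ge3}\frac{(k-2)(2x)^{2k}}{2\,(2k)!}>0.$$
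(This positivity is a known inequality of Wilker type.) It follows that
$$\frac{d}{dx}\Big[-\log(1-F'^2)\Big]=\frac{2F'F''}{1-F'^2}\ge\frac43F'.$$

Both $F$ and $F'$ vanish as $x\to0$, so integration gives $-\log(1-F'^2)\ge4F/3$. By (12), $z(q(\epsilon))^2\ge(2\pi/3)F>2F$, which is (11). ∎

## VI. Conclusion

For noiseless non-negative signals with random support of any fixed density in $(0,1)$, the Counter Braids decoder on suitable bounded-degree graphs needs asymptotically fewer measurements than $L_1$ minimization with Gaussian matrices. As the density tends to one, the construction attains the optimal d-rate up to an error of third order.

We have not determined $\beta_*(\epsilon)$ exactly at any fixed $\epsilon\in(0,1)$, and our lower bound does not match the upper bound as $\epsilon\to0$. The construction also needs more stages and larger degrees as the d-rate approaches $\bar\beta$. Its behavior at practical lengths, and its effect on the number of bits in a multilayer braid, remain to be studied.
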